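# Speed Limits for Linear Cyclic Causal Models with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear cyclic causal model records where a dynamical system settles in each experiment. We ask what it reveals about how fast the system settles, allowing any number of hidden variables with arbitrary coefficients. With two observed variables it reveals nothing. With four or more, almost every model has a positive *speed limit*: a convergence rate that no underlying system can beat in all experiments. We determine exactly how large this limit can be. If the matrix of direct effects has norm at most $\beta<1$, then one hidden variable per observed variable suffices to reach the rate $(1-\sqrt{1-\beta^2})/\beta$, and in the worst case no number of hidden variables does better. For large excitatory networks with little short-range feedback, subject to a vanishing random perturbation, the spectral radius alone determines the shortest possible relaxation time up to a factor $\sqrt2$. Both ends of this range are attained.

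**Keywords:** causality, structural equation models, cycles, latent variables, stability, convergence rates, principal minors

## 1. Introduction

Feedback systems are often measured only after they have come to rest. A cyclic structural equation model describes such measurements, and its usual justification is an unobserved process that converges to the solution of the equations (Fisher, 1970; Mooij et al., 2013; Rubenstein et al., 2017). Hyttinen et al. (2012) characterized the sets of experiments that identify a linear model of this kind in the presence of latent variables. They also observed that marginalizing hidden variables and removing self-loops preserves every equilibrium but can change the dynamics completely. A convergent process may even be summarized by a model whose own iteration diverges. They therefore interpret a learned model as the marginal of some unknown stable system.

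This suggests that equilibrium data say nothing about time scales. It is true that any system can be slowed down without changing its equilibria. We ask whether it can also be sped up: *how fast can a system converge, given only its equilibria in all experiments?*

Known lower bounds for linear iterations do not answer this question, because they restrict either the iteration or its access to the matrix. Arjevani et al. (2016) treat stationary iterations with simultaneously triangularizable coefficients, and their bound weakens as the memory grows. Sarlette (2014) shows that one memory slot is optimal for symmetric maps when only a spectral interval is known, and that more memory can help when more is known. Dereziński et al. (2026) bound the number of matrix-vector queries to an unknown matrix. In our setting the model is fixed, and the hidden system may be arbitrarily large and tailored to it. The only constraint is that one system must serve all experiments. This is closer to simultaneous stabilization in control theory, where obstructions come from values omitted by analytic functions (Tannenbaum, 1980; Blondel, 1994). We borrow that viewpoint.

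We show that this constraint alone creates a speed limit, and that the limit obeys a square-root law. For $0<\beta<1$ put

$$r_-(\beta)=\frac{1-\sqrt{1-\beta}}{1+\sqrt{1-\beta}},\qquad r_+(\beta)=\frac{1-\sqrt{1-\beta^2}}{\beta}.\tag{1}$$

The supremum of the speed limit over models of norm at most $\beta$ is exactly $r_+(\beta)$. For typical members of a broad class of large networks with spectral radius $\beta$, the speed limit lies asymptotically between $r_-(\beta)$ and $r_+(\beta)$. For example, when $\beta=0.99$, iterating the model itself gives a relaxation time of about 100 steps. Hidden variables can reduce this to about 7 steps, but not below about 5. We assume neither faithfulness nor any bound on the hidden coefficients. We know of no earlier rate bound that follows from equilibrium effects under such assumptions.

Section 2 defines the speed limit. Section 3 gives general upper and lower bounds, and Section 4 evaluates them for large networks. Section 5 discusses what remains open. The proofs are collected in the appendices.

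## 2. Model

We first recall equilibrium models (Section 2.1), then define the systems that generate them (Section 2.2), and finally describe these systems by analytic functions (Section 2.3).

### 2.1 Equilibrium Models and Experiments

Let $\mathcal V=\{1,\dots,n\}$ index the observed variables. A *model* is a real $n\times n$ matrix $\mathbf B$ with zero diagonal, representing the equations $\mathbf x=\mathbf{Bx}+\mathbf e$ with arbitrarily correlated disturbances. This is the canonical form of Hyttinen et al. (2012). An *experiment* leaves a set $U\subseteq\mathcal V$ free and holds the other observed variables fixed.

We write $\mathbf M_U$ for the principal submatrix of $\mathbf M$ on $U$, and $\mathbf U=\mathrm{diag}(u_1,\dots,u_n)$ for the indicator matrix of $U$. The central quantities are the principal minors

$$p_U(\mathbf B)=\det(\mathbf I-\mathbf B_U)=\det(\mathbf I-\mathbf{UB}),\qquad p_\emptyset=1.$$

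For instance, $p_{\{i,j\}}=1-b_{ij}b_{ji}$ is one minus the gain of a two-variable loop.

### 2.2 Realizations

An underlying system has a finite set $\mathcal H$ of additional hidden variables. It evolves by $\mathbf y(t)=\mathbf{Wy}(t-1)+\mathbf e$, where $\mathbf W$ is a real matrix indexed by $\mathcal V\cup\mathcal H$, self-loops are allowed, and $\mathbf e$ is constant in time. In the experiment with free set $U$, each step multiplies the deviation from equilibrium by $\mathbf W_{U\cup\mathcal H}$.

**Definition 1 (Realization)** *The* rate *of $\mathbf W$ is the largest spectral radius of $\mathbf W_{U\cup\mathcal H}$ over all $U\subseteq\mathcal V$. We say that $\mathbf W$* realizes *$\mathbf B$ if its rate is less than one and, for some diagonal matrix $\mathbf D$,*

$$\mathbf I-\mathbf W_{\mathcal V}-\mathbf W_{\mathcal{VH}}(\mathbf I-\mathbf W_{\mathcal H})^{-1}\mathbf W_{\mathcal{HV}}=\mathbf D(\mathbf I-\mathbf B).\tag{2}$$

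Equation 2 says that marginalizing $\mathcal H$ and removing self-loops yields $\mathbf B$ (Hyttinen et al., 2012, Lemmas 7 and 8). The disturbances of a realization can be chosen to give any positive-definite marginal covariance, so covariances play no further role.

We require stability only under interventions on observed variables. Our lower bounds therefore also cover systems that are stable under interventions on hidden variables.

**Definition 2 (Speed Limit)** *The* speed limit *$r^*(\mathbf B)$ is the infimum of the rates of all realizations of $\mathbf B$, or one if there is no realization.*

A rate $r$ corresponds to a relaxation time of $1/\log(1/r)$ steps. Experiments that satisfy the pair condition of Hyttinen et al. (2012) identify $\mathbf B$, and equilibrium data cannot distinguish between its realizations. Thus $r^*(\mathbf B)$ is the best lower bound on the rate that such data can support. They support no upper bound below one, since $\mathbf I-\epsilon(\mathbf I-\mathbf W)$ realizes the same model as $\mathbf W$ for every $0<\epsilon<1$.

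### 2.3 Transfer Functions

For $0<r<1$, an *$r$-family* for $\mathbf B$ is a holomorphic matrix function $\mathbf B(z)$ on $|z|<1/r$, with zero diagonal and real Taylor coefficients, such that

$$\mathbf B(0)=\mathbf 0,\qquad \mathbf B(1)=\mathbf B,\qquad p_U(\mathbf B(z))\ne0\quad\text{for all }U\text{ and }z.$$

**Lemma 3 (Transfer Functions)** *A model has a realization if and only if all $p_U(\mathbf B)$ are positive. In that case $r^*(\mathbf B)$ is the infimum of the $r$ for which an $r$-family exists.*

The first statement is in essence classical (compare Fisher and Fuller, 1958). The second shows why a positive speed limit is not to be taken for granted. Consider a directed ring of $n$ edges, each of weight $\beta\in(0,1)$. Give all edges but one the weight $\beta z$, and give the last one the weight

$$\frac{1-(1-\beta^n)^{z^n}}{(\beta z)^{n-1}}.$$

These functions are entire, and the only nontrivial minor is $(1-\beta^n)^{z^n}$, which never vanishes. So the ring has $r^*=0$, however close it is to instability.

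The same construction gives $r^*=0$ for every realizable two-variable model with a cycle. For acyclic models the family $z\mathbf B$ does so.

## 3. Bounds on the Speed Limit

We show what hidden variables can always achieve (Section 3.1) and then what they cannot (Section 3.2).

### 3.1 Acceleration

Let $\|\cdot\|_q$ be the operator norm induced by the $\ell^q$ norm, $1\le q\le\infty$.

**Theorem 4 (Acceleration)** *If $\|\mathbf B\|_q\le\beta$ with $0<\beta<1$, then $\mathbf B$ has a realization with $n$ hidden variables and rate at most $r_+(\beta)$.*

The realization is explicit and needs no symmetry. It adapts the Cayley transformation behind the iterations of Peaceman and Rachford (1955) and Eyre and Milton (1999). Our main task is to show that it cannot be improved.

### 3.2 Obstructions

In the ring, one minor could be prescribed freely as an exponential. A four-variable model has eleven minors $p_S$ with $|S|\ge2$, but only nine parameters up to rescaling of the variables. Its minors therefore satisfy polynomial relations, which were determined by Lin and Sturmfels (2009). Call a nonzero relation *minimal* if no nonempty proper subsum of its terms is a relation. We need only the following property.

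**Lemma 5 (Relations)** *There are finitely many minimal relations among the eleven minors, with integer coefficients, such that the differences between exponent vectors of terms in the same relation span $\mathbb Q^{11}$.*

Fix such relations, and let $\mathcal G$ be the finite set of their nonempty proper subsums. Each $g\in\mathcal G$ is a nonzero polynomial in the entries of a four-variable model.

Now let $\mathbf B$ be a model with nonzero minors and $n\ge4$. For disjoint $C,S\subseteq\mathcal V$ with $|C|=4$, let $\mathbf B^{C,S}$ be the model on $C$ obtained from $\mathbf B_{C\cup S}$ by marginalizing $S$ and removing self-loops, as in Equation 2.

**Definition 6 (Degeneracy)** *For a four-variable model let $\lambda(\mathbf B)=1+\max_{g\in\mathcal G}\big|\log|g(\mathbf B)|\big|$. For $n\ge4$ let $\Lambda(\mathbf B)=\max_{C,S}\lambda(\mathbf B^{C,S})$.*

Both quantities are finite outside a proper algebraic subset of models.

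Along an $r$-family, each relation becomes a vanishing sum of functions without zeros. Such sums are the subject of the theorems of Bloch (1926) and Cartan (1928); see Eremenko et al. (2026) for recent work. We use the following quantitative form of Bloch's theorem. We include a proof because the dependence on $\lambda$ matters.

**Lemma 7 (Zero-Free Sums)** *For each $m\ge2$ there is a constant $c$ with the following property. Let $h_1,\dots,h_m$ be holomorphic on the unit disc, with $h_i(0)=0$ and $\sum_i a_ie^{h_i}\equiv0$ for some constants $a_i$. Suppose that $\lambda\ge1$ and $e^{-\lambda}\le|\sum_{i\in I}a_i|\le e^\lambda$ for every nonempty proper subset $I$. Then*

$$|h_i(z)-h_j(z)|\le\lambda\Big(\frac2{1-|z|}\Big)^c\quad\text{for all }i,j\text{ and }|z|<1.$$

Together, Lemmas 5 and 7 bound the minors of every $r$-family in terms of the equilibrium model alone. This rules out the exponentials used for the ring.

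**Theorem 8 (Positive Speed Limit)** *There is an absolute constant $c>0$ such that, for every realizable model, every set $C$ of four variables and all distinct $i,j\in C$,*

$$r^*(\mathbf B)\ge\min\left\{\frac12,\ c\sqrt{\frac{|\log(1-b_{ij}b_{ji})|}{\lambda(\mathbf B_C)}}\right\}.$$

*In particular, for $n\ge4$ almost every model has a positive speed limit.*

Sharp constants require many experiments at once. Define

$$\mathrm{err}_k(\mathbf B)=\min_{\deg f<k}\ \max_{U\subseteq\mathcal V}\big|\log p_U(\mathbf B)-f(u_1,\dots,u_n)\big|,$$

where $f$ ranges over real polynomials. This is the part of $\log p_U$ that cannot be explained by interactions among fewer than $k$ interventions. The next theorem says that these interactions must decay at least as fast as any underlying system converges.

**Theorem 9 (Interaction Bound)** *There is an absolute constant $c$ such that, whenever $n\ge4$, $r^*(\mathbf B)<\rho<1$ and $k\ge1$,*

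$$\mathrm{err}_k(\mathbf B)\le n^2\Lambda(\mathbf B)\Big(\frac2{1-r^*(\mathbf B)/\rho}\Big)^c\frac{\rho^k}{1-\rho}.$$

The passage from time steps to polynomial degree follows the polynomial method for query complexity (Beals et al., 2001). Truncating the logarithm of a zero-free function follows Barvinok (2016). The essential additional point is that the prefactor does not depend on the hidden system. It is also typically only polynomial in $n$, although $\Lambda$ is a maximum over exponentially many marginals.

**Lemma 10 (Typical Models)** *Take any model with entries in $[-1,1]$, and add independent noise, uniform on $[-\eta,\eta]$, to each off-diagonal entry, where $e^{-2n}\le\eta\le1$. The resulting model has $\Lambda=O(n^2)$ with probability $1-O(n^5(2/3)^n)$. The implied constants are absolute.*

## 4. Large Networks

We now consider excitatory networks, whose direct effects are nonnegative. By the Perron–Frobenius theorem, rescaling the variables turns a strongly connected network of this kind into $\beta\mathbf P$, where $\beta$ is the spectral radius and $\mathbf P$ has row sums one. Rescaling does not change the speed limit.

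**Definition 11 (Diffuse Feedback)** *Let $L=\lceil\log^2n\rceil$. A nonnegative $n\times n$ matrix $\mathbf P$ with zero diagonal and row sums one is* diffuse *if $\sum_{m=1}^L(\mathbf P^m)_{ii}\le1/(6L)$ for every $i$.*

The condition holds if all entries are at most $1/(6L^2)$, and also if there is no cycle of length at most $L$. For large $n$ it therefore covers both the *complete network*, with all off-diagonal entries equal to $1/(n-1)$, and the *ring*.

The ring shows that a lower bound cannot hold for every such network. It does hold after a vanishing perturbation.

**Theorem 12 (Square-Root Law)** *Fix $0<\beta<1$, and let $\mathbf P_n$ be diffuse matrices of size $n\to\infty$. Let*

$$\mathbf B_n=\beta\mathbf P_n+s\mathbf R_n,$$

*where $s$ is uniform on $[0,1]$, $\mathbf R_n$ has zero diagonal, and its other entries are uniform on $[-\eta_n,\eta_n]$, all independently. Suppose that $e^{-n}\le\eta_n=o(1/n)$. Then the following hold.*

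1. *For every $\epsilon>0$, with probability tending to one,*
$$r_-(\beta)-\epsilon\le r^*(\mathbf B_n)\le r_+(\beta)+\epsilon.$$
2. *For the complete network, $r^*(\mathbf B_n)\to r_-(\beta)$ in probability.*
3. *For the ring, $r^*(\mathbf B_n)\to r_+(\beta)$ in probability.*

The two rates satisfy $\cosh\log r_+=1/\beta$ and $\cosh\log r_-=2/\beta-1$. Since $\cosh(\sqrt2a)-1\ge2(\cosh a-1)$, the corresponding relaxation times differ by a factor of at most $\sqrt2$. As $\beta\to1$, they are asymptotic to $1/\sqrt{2(1-\beta)}$ and $1/(2\sqrt{1-\beta})$.

The perturbation tends to zero in every norm $\|\cdot\|_q$. Applying part 3 with $\beta'<\beta$ and letting $\beta'\to\beta$ therefore shows that Theorem 4 is sharp.

**Corollary 13 (Exact Worst Case)** *For all $1\le q\le\infty$ and $0<\beta<1$, the supremum over models of all sizes is*

$$\sup_{\|\mathbf B\|_q\le\beta}r^*(\mathbf B)=\frac{1-\sqrt{1-\beta^2}}\beta.$$

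## 5. Conclusion

Equilibrium experiments constrain the time scale of the process behind them. For the networks of Theorem 12, hidden variables can shorten the relaxation time to the order of its square root and no further. Slowing down near instability is thus forced by the equilibrium effects themselves, although a single exact feedback loop can avoid it.

The results concern asymptotic rates per time step and exactly known effects. We have not studied estimation from finite samples, and we make no claim that the constants in Theorems 8 and 9 are practical. Two questions remain open. We have not decided whether a generic three-variable model has a positive speed limit. Also, if the rate is taken over interventions on hidden variables as well, our lower bounds persist, but the constructions need not, and the exact worst case may be larger.

## Appendix A. Proof of Lemma 3 (Transfer Functions)

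For any system $\mathbf W$ define

$$\mathbf A(z)=\mathbf I-z\mathbf W_{\mathcal V}-z^2\mathbf W_{\mathcal{VH}}(\mathbf I-z\mathbf W_{\mathcal H})^{-1}\mathbf W_{\mathcal{HV}}.$$

The Schur determinant formula gives

$$\det(\mathbf I-z\mathbf W_{U\cup\mathcal H})=\det(\mathbf I-z\mathbf W_{\mathcal H})\det\mathbf A(z)_U.\tag{3}$$

Suppose that $\mathbf W$ realizes $\mathbf B$ with rate at most $r\in(0,1)$. Then $\mathbf A$ is holomorphic on $|z|<1/r$, and its principal minors have no zeros there. Hence $\mathbf I-\mathrm{diag}(\mathbf A(z))^{-1}\mathbf A(z)$ is an $r$-family.

Conversely, take an $r$-family and $r<\rho<1$. Truncate its Taylor series, and adjust the linear coefficient to restore the value $\mathbf B$ at $z=1$. The resulting polynomials converge to the family uniformly on $|z|\le1/\rho$. So one of them, $\sum_{j=1}^d\mathbf B_jz^j$, is a $\rho$-family.

Implement $\mathbf x(t)=\sum_j\mathbf B_j\mathbf x(t-j)+\mathbf e$ by using delayed copies of $\mathbf x$ as hidden variables. Then $\mathbf W_{\mathcal H}$ is nilpotent and $\mathbf A(z)=\mathbf I-\sum_j\mathbf B_jz^j$. By Equation 3, this is a realization of rate at most $\rho$.

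It remains to characterize realizability. Along an $r$-family, each minor is real and nonzero on $[0,1]$ and starts at one. Thus $p_U(\mathbf B)>0$. Conversely, if all minors are positive, then

$$p_U(s\mathbf B)=\sum_{S\subseteq U}s^{|S|}(1-s)^{|U\setminus S|}p_S(\mathbf B)>0\qquad(0\le s\le1).$$

These polynomials therefore have no zeros in some thin ellipse around $[0,1]$, symmetric about the real axis. Let $\phi$ map the unit disc conformally onto it, with $\phi(0)=0$ and $\phi'(0)>0$. Then $\phi$ has real coefficients and $\phi(r)=1$ for some $r\in(0,1)$. So $\phi(rz)\mathbf B$ is an $r$-family. ∎

## Appendix B. Proof of Theorem 4 (Acceleration)

Put $r=r_+(\beta)$, so that $\beta=2r/(1+r^2)$. Define

$$\mathbf K=\mathbf B/\beta,\qquad\mathbf G=(r\mathbf I-\mathbf K)(\mathbf I-r\mathbf K)^{-1},\qquad\mathbf N=(1-r^2)\mathbf K(\mathbf I-r\mathbf K)^{-1},$$

and, with the observed block first,

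$$\mathbf W=r\begin{bmatrix}2\mathbf N-r\mathbf I&2\mathbf N\\ \mathbf G&\mathbf G\end{bmatrix}.$$

Let $w=rz$ with $|w|<1$. The numbers $f_0=(r-w)/(1-rw)$ and $f_1=(r+w)/(1+rw)$ have modulus less than one. Since $\|\mathbf K\|_q\le1$, the matrix

$$\mathbf I-z\mathbf W_{\mathcal H}=\mathbf I-w\mathbf G=(1-rw)(\mathbf I-f_0\mathbf K)(\mathbf I-r\mathbf K)^{-1}$$

is invertible. Using $f_1-f_0=2w(1-r^2)/(1-r^2w^2)$, we obtain

$$\begin{aligned}\mathbf A(z)&=(1+rw)\mathbf I-2w\mathbf N(\mathbf I-w\mathbf G)^{-1}\\&=(1+rw)\big[\mathbf I-(f_1-f_0)\mathbf K(\mathbf I-f_0\mathbf K)^{-1}\big].\end{aligned}$$

Consequently,

$$\det\mathbf A(z)_U=(1+rw)^{|U|}\,\frac{\det(\mathbf I-\mathbf{FK})}{\det(\mathbf I-f_0\mathbf K)},\qquad\mathbf F=f_1\mathbf U+f_0(\mathbf I-\mathbf U).$$

This is nonzero because $\|\mathbf{FK}\|_q<1$. By Equation 3 the rate is at most $r$. At $z=1$ we have $f_0=0$ and $f_1=\beta$, so $\mathbf A(1)=(1+r^2)(\mathbf I-\mathbf B)$. ∎

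## Appendix C. Proof of Lemma 5 (Relations)

Repeated splitting partitions the terms of any nonzero relation into minimal relations.

We first treat the ten minors of sizes two and three. They are invariant under diagonal conjugation, which generically allows us to set $b_{12}=b_{13}=b_{14}=1$. Nine parameters remain, so the ideal $\mathfrak a$ of relations among these minors over $\mathbb Q$ is nonzero.

Following Lin and Sturmfels (2009), introduce the cycle sums $c_{ij}=b_{ij}b_{ji}$ and $c_{ijk}=b_{ij}b_{jk}b_{ki}+b_{ik}b_{kj}b_{ji}$. The equations

$$p_{ij}=1-c_{ij},\qquad p_{ijk}=1-c_{ij}-c_{ik}-c_{jk}-c_{ijk}$$

define an invertible affine change of coordinates. Give $c_S$ the multidegree $\mathbf 1_S\in\mathbb Z^4$. Rescaling the rows of $\mathbf B$ shows that $\mathfrak a$ is homogeneous for this grading.

Suppose that some $w\in\mathbb Q^{10}\setminus\{0\}$ is orthogonal to all exponent differences within minimal relations in $\mathfrak a$. The derivation $\mathcal D=\sum_Sw_Sp_S\,\partial/\partial p_S$ maps each of these relations to a multiple of itself. Thus $\mathcal D$ preserves $\mathfrak a$, and so does each of its homogeneous components.

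In cycle coordinates $\mathcal D=\sum_Sv_S(c)\,\partial/\partial c_S$, with each $v_S$ affine. Some $v_S(0)$ is nonzero, because $c=0$ is the point $p=(1,\dots,1)$, where the vector field equals $w$. The component of multidegree $-\mathbf 1_S$ is exactly $v_S(0)\,\partial/\partial c_S$. Indeed, a term $c_R\,\partial/\partial c_{R'}$ has total weight $|R|-|R'|\ge-1$, whereas $-|S|\le-2$. Hence $\partial/\partial c_S$ preserves $\mathfrak a$.

By symmetry, the same holds for all sets of the same size as $S$. Repeated differentiation of a nonzero relation then gives a nonzero relation among the cycle sums of the other size only. But the six $c_{ij}$ are algebraically independent, since they involve disjoint variables. So are the four $c_{ijk}$, since they are nonzero and have linearly independent multidegrees. This contradiction shows that the differences span $\mathbb Q^{10}$.

Finally, $p_{1234}$ is algebraic over the field generated by the other ten minors. To see this, note that $p_{1234}$ is a polynomial in cycle products, and that each three-cycle product is a root of $y^2-c_{ijk}y+c_{ij}c_{ik}c_{jk}$. Each four-cycle product satisfies an identity such as

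$$b_{12}b_{23}b_{34}b_{41}=(b_{12}b_{23}b_{31})(b_{13}b_{34}b_{41})/c_{13}.$$

So there is a relation $\sum_jg_jp_{1234}^j$, with the $g_j$ polynomials in the ten minors, in which some $g_j\notin\mathfrak a$. One of its minimal parts must involve two different powers of $p_{1234}$. This supplies the eleventh direction. Choose finitely many spanning relations and clear denominators. ∎

## Appendix D. Proof of Lemma 7 (Zero-Free Sums)

The proof combines a standard minimum modulus estimate with Borel's method of eliminating terms by differentiation.

### D.1 Minimum Modulus

Let $\phi$ be holomorphic on the unit disc, and let $\sigma,\epsilon>0$ satisfy $\sigma+\epsilon<1$. Suppose that $|\phi|\le e^\mu$ on $|z|\le\sigma+\epsilon$, and that $|\phi(z_0)|\ge e^{-\mu}$ for some $|z_0|\le\sigma$. We claim that

$$\frac2\epsilon\int_\sigma^{\sigma+\epsilon/2}\max_{|z|=t}\big(\mu-\log|\phi(z)|\big)\,dt\le\frac{500\mu}{\epsilon^3}.\tag{4}$$

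Rescale so that $\sigma+\epsilon=1$, which only increases $\epsilon$. By the Poisson–Jensen formula, $\mu-\log|\phi|$ is a nonnegative harmonic function plus the sum, over the zeros $a$ in the disc, of

$$G(z,a)=\frac12\log\Big(1+\frac{(1-|z|^2)(1-|a|^2)}{|z-a|^2}\Big)\ge\frac{(1-|z|^2)(1-|a|^2)}8.$$

Evaluation at $z_0$ gives $\sum_a(1-|a|^2)\le16\mu/\epsilon$. By Harnack's inequality, the harmonic part is at most $16\mu/\epsilon^2$ on $|z|\le1-\epsilon/2$.

A zero with $|a|\ge1-\epsilon/4$ contributes at most $8(1-|a|^2)/\epsilon^2$ to the left side of Equation 4. Any other zero contributes at most

$$\frac1\epsilon\int_{\mathbb R}\log(1+x^{-2})\,dx=\frac{2\pi}\epsilon\le\frac{8\pi(1-|a|^2)}{\epsilon^2}.$$

Summing proves the claim.

### D.2 Comparison of Two Radii

Let $M(s)=\max_{i,j}\max_{|z|\le s}|h_i-h_j|$. We show that, for some $c_1=c_1(m)>0$,

$$M(s)\le(2/d)^{c_1}\big(\lambda+\log(1+M(s+d))\big)\qquad(0<s<s+d<1).\tag{5}$$

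Let $\Gamma=(2/d)^{c_0}$, where $c_0=c_0(m)\ge1$ is chosen below. For $0\le k\le m^2$ put

$$s_k=s+\frac d2\Big(1-\frac k{m^2}\Big),\qquad\mu_k=\Gamma^k\big(\lambda+\log(1+M(s+d))\big).$$

Write $i\sim_kj$ if $|h_i-h_j|\le\mu_k$ on $|z|\le s_k$. These relations increase with $k$, so $\sim_k$ and $\sim_{k+1}$ coincide for some $k<m^2$. Since $\Gamma\ge2$, this common relation is transitive, and hence an equivalence relation. If it has a single class, Equation 5 follows with $c_1=m^2c_0$.

Suppose instead that there are $N\ge2$ classes, and renumber so that $h_1,\dots,h_N$ represent them. Put $\epsilon=d/(8m^3)$, so that $s_k-s_{k+1}=4m\epsilon$. For $l=0,\dots,N-1$ we construct holomorphic functions $\phi_\nu$ on the unit disc such that

$$\sum_{\nu=1}^{N-l}\phi_\nu e^{h_\nu}=0,\qquad\max_{|z|\le s_k-l\epsilon}|\phi_\nu|\le e^\mu,\qquad\max_{|z|\le s_{k+1}+(l+1)\epsilon}|\phi_\nu|\ge e^{-\mu},\tag{6}$$

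where $\mu=(2000/\epsilon^3)^l(\lambda+\mu_k+\log m)$. At $l=N-1$ the first and last conditions contradict each other, which will finish the proof of Equation 5.

For $l=0$ take $\phi_\nu=\sum_{i\sim_k\nu}a_ie^{h_i-h_\nu}$. The upper bound follows from the definition of $\sim_k$. The lower bound holds at $z=0$, because each class is a proper subset.

Given Equation 6 for some $l\le N-2$, denote the last index $N-l$ by $*$ and set

$$\psi_\nu=\phi_\nu'\phi_*-\phi_\nu\phi_*'+\phi_\nu\phi_*(h_\nu-h_*)'.$$

Differentiating the identity in Equation 6 and eliminating its last term gives $\sum_{\nu<N-l}\psi_\nu e^{h_\nu}=0$. Put $\mu'=1000\mu/\epsilon^3$. On $|z|\le s_k-(l+1)\epsilon$, Cauchy's estimates give

$$|\psi_\nu|\le2e^{2\mu}/\epsilon+2e^{2\mu+\mu_0}/d\le e^{2\mu'}.$$

For the lower bound, fix $\nu<N-l$ and apply Equation 4 to both $\phi_\nu$ and $\phi_*$, with $\sigma=s_{k+1}+(l+1)\epsilon$. This is allowed because $\sigma+\epsilon\le s_k-l\epsilon$. Both integrands are nonnegative. So on some circle of radius in $[\sigma,\sigma+\epsilon/2]$, both functions have modulus between $e^{-\mu'}$ and $e^{\mu'}$.

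Suppose that $|\psi_\nu|\le e^{-2\mu'}$ on all of this circle. The logarithmic derivative of $(\phi_\nu/\phi_*)e^{h_\nu-h_*}$ is $\psi_\nu/(\phi_\nu\phi_*)$, which then has modulus at most one there. Hence $\mathrm{Re}(h_\nu-h_*)$ oscillates by at most $4\mu'+\pi$ on the circle. Its mean is zero, so the Borel–Carathéodory inequality gives

$$|h_\nu-h_*|\le2(4\mu'+\pi)/\epsilon\qquad\text{on }|z|\le s_{k+1}.$$

The right side is at most $(2/d)^{c_2}\mu_k$, where $c_2$ depends only on $m$ and not on $c_0$. Choosing $c_0\ge c_2$ gives $\nu\sim_{k+1}*$, although the two indices lie in different classes. Therefore $|\psi_\nu|>e^{-2\mu'}$ somewhere on the circle, and the $\psi_\nu$ satisfy Equation 6 at stage $l+1$.

### D.3 Removing the Outer Radius

Let $\theta=4^{-c_1}/2$. Since $\log(1+x)\le\sqrt x$, Equation 5 implies

$$M(s)\le\theta M(s+d)+(2/d)^{2c_1}(\lambda+1/\theta).$$

Fix $b<1$. The quantity $Y=\sup_{0<s<b}(b-s)^{2c_1}M(s)$ is finite. Taking $d=(b-s)/2$ gives $Y\le Y/2+16^{c_1}(\lambda+1/\theta)$. Thus $Y$ is at most $\lambda$ times a constant depending only on $m$. Let $b\to1$. ∎

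## Appendix E. Proofs of Theorems 8 (Positive Speed Limit) and 9 (Interaction Bound)

For an $r$-family, let $\ell_U(z)$ be the holomorphic logarithm of $p_U(\mathbf B(z))$ with $\ell_U(0)=0$. At $z=1$ it is the real logarithm of $p_U(\mathbf B)$. Fix $r<\rho<1$ and put $\delta=1-r/\rho$. We may assume that the degeneracies in the statements are finite.

### E.1 Four Variables

Let $n=4$. The coordinate $\zeta=r(z-1)/(1-r^2z)$ maps $|z|<1/r$ onto the unit disc and sends $z=1$ to the origin. For $|z|\le1/\rho$,

$$1-|\zeta|\ge\frac{(1-r^2)(1-r^2|z|^2)}{2|1-r^2z|^2}\ge\frac{\delta^2}8.$$

Take one of the relations fixed after Lemma 5. Its $i$th term, with exponent vector $\alpha_i$, equals $a_ie^{h_i}$, where $a_i$ is the value at $z=1$ and

$$h_i=\sum_S\alpha_{i,S}\big(\ell_S(z)-\ell_S(1)\big).$$

Lemma 7 applies in the coordinate $\zeta$, with $\lambda=\lambda(\mathbf B)$. By Lemma 5, each $\ell_S(z)-\ell_S(1)$ is a fixed rational combination of differences $h_i-h_j$ from these relations, and so obeys a bound of the same form. Evaluating at $z=0$ also bounds $\ell_S(1)$. Hence, for an absolute constant $c$,

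$$|\ell_S(z)|\le\lambda(\mathbf B)(2/\delta)^c\qquad(|z|\le1/\rho).\tag{7}$$

To prove Theorem 8, take any $r$-family with $r<1/2$, restrict it to $C$, and put $\rho=2r$. The function $\ell_{\{i,j\}}(z)=\log(1-b_{ij}(z)b_{ji}(z))$ vanishes to order at least two at the origin. Equation 7 and the Schwarz lemma give

$$|\log(1-b_{ij}b_{ji})|\le4^c\lambda(\mathbf B_C)(2r)^2.$$

The theorem follows from Lemma 3. ∎

### E.2 Any Number of Variables

The marginal $\mathbf B(z)^{C,S}$ is an $r$-family for $\mathbf B^{C,S}$. Indeed, by the Schur determinant formula, its minor on $T\subseteq C$ has the logarithm

$$\ell_{S\cup T}-\ell_S-\sum_{i\in T}(\ell_{S\cup\{i\}}-\ell_S).\tag{8}$$

By Equation 7, this has modulus at most $\kappa=\Lambda(\mathbf B)(2/\delta)^c$ on $|z|\le1/\rho$.

Start from $\ell_\emptyset=\ell_{\{i\}}=0$ and use $|T|=2$. Induction on $|S|$ gives $|\ell_{S\cup\{i\}}-\ell_S|\le|S|\kappa$, and then $|\ell_S|\le|S|^2\kappa/2$, whenever $|S|\le n-4$. Every $U$ is a disjoint union $S\cup T$ with $|S|\le n-4$ and $|T|\le4$. One more application of the bound on Equation 8 therefore gives

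$$|\ell_U(z)|\le(1+|S|^2/2+4|S|)\kappa\le n^2\kappa\qquad(|z|\le1/\rho).$$

Near the origin,

$$\ell_U(z)=-\sum_{m\ge1}\frac1m\operatorname{tr}\big((\mathbf{UB}(z))^m\big).$$

Since $\mathbf B(0)=\mathbf 0$, the coefficient of $z^j$ is a real polynomial of degree at most $j$ in $u_1,\dots,u_n$. By Cauchy's estimate, its modulus is at most $n^2\kappa\rho^j$ for every $U$.

At $z=1$, the sum of the terms with $j<k$ thus approximates $\log p_U(\mathbf B)$ to within $n^2\kappa\rho^k/(1-\rho)$. Letting $r\downarrow r^*(\mathbf B)$ proves Theorem 9. ∎

## Appendix F. Proof of Lemma 10 (Typical Models)

Let $f$ be a nonzero integer polynomial of degree at most $d$ in the entries of the perturbed model. For $0<\theta\le1$ we claim that

$$\Pr\big(|f|<(\theta\eta)^d\big)\le d\theta.\tag{9}$$

We use induction on the number of variables; constants are immediate. Let $d_1$ be the degree of $f$ in its last variable. Except with probability $(d-d_1)\theta$, the leading coefficient has modulus at least $(\theta\eta)^{d-d_1}$. Given the other variables, the last one is at distance at least $\theta\eta$ from all $d_1$ roots, except with probability $d_1\theta$. This proves Equation 9.

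Each entry of $\mathbf B^{C,S}$ is zero or, up to sign, a ratio of two minors of $\mathbf I-\mathbf B$. Hence each $g(\mathbf B^{C,S})$ with $g\in\mathcal G$ is a ratio of integer polynomials of degree $O(n)$, both bounded by $e^{O(n\log n)}$. The ratio is not identically zero, as we see by setting all entries outside $C\times C$ to zero.

There are $O(n^42^n)$ such polynomials. Equation 9 with $\theta=3^{-n}$ shows that, with the stated probability, all of them have modulus at least $e^{-O(n^2)}$. ∎

## Appendix G. Proof of Theorem 12 (Square-Root Law)

We prove the upper bounds first. For the lower bounds we construct a linear functional that detects high-order interactions, evaluate it at $\beta\mathbf P_n$, and show that the perturbation barely decreases it on the exponential scale. We drop the subscript $n$ where convenient.

### G.1 Upper Bounds

Since $\|\mathbf B_n\|_\infty\le\beta+o(1)$, Theorem 4 gives $r^*(\mathbf B_n)\le r_+(\beta)+o(1)$.

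For the complete network we use the transfer function of the momentum method (Polyak, 1964). Put $r=r_-(\beta)$, so that $\beta=4r/(1+r)^2$, and let $\phi(z)=(1+r)^2z/(1+rz)^2$. Then $\phi(0)=0$ and $\phi(1)=1$. Moreover, $\beta\phi(z)=4rz/(1+rz)^2$ omits $[1,\infty)$ on $|z|<1/r$.

Fix $r<\rho<1$. By compactness, $|1-\xi\phi(z)|$ is bounded away from zero for $0\le\xi\le\beta$ and $|z|\le1/\rho$. The matrix $\mathbf B_n$ differs by $o(1)$ in spectral norm from $(\beta/n)\mathbf 1\mathbf 1^T$, whose principal submatrices are symmetric with eigenvalues in $[0,\beta]$. So $\phi(z)\mathbf B_n$ is a $\rho$-family for large $n$, and $r^*(\mathbf B_n)\le r_-(\beta)+o(1)$.

### G.2 Long Cycles

For a simple directed cycle $\gamma$, let $w(\gamma)$ be the product of its entries in $\mathbf P$. Let $Z_m$ be the total weight of the simple cycles of length $m$. We claim that a diffuse matrix with $L\ge2$ has

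$$Z_m\ge\frac{(1-1/L)^m}{2nL}\qquad\text{for some }L<m\le n.\tag{10}$$

The argument is the usual induction for the local lemma (see Scott and Sokal, 2005). Put $a=1/L$, and suppose that

$$\sum_{\gamma\ni i}w(\gamma)(1-a)^{-(|\gamma|-1)}\le a\qquad\text{for every }i.\tag{11}$$

For $i\in U$, expanding the determinant according to the cycle through $i$ gives

$$p_U(\mathbf P)=p_{U\setminus\{i\}}(\mathbf P)-\sum_{i\in\gamma\subseteq U}w(\gamma)\,p_{U\setminus\gamma}(\mathbf P).$$

It follows by induction on $|U|$ that $p_U\ge(1-a)p_{U\setminus\{i\}}>0$. Indeed, the induction hypothesis gives $p_{U\setminus\gamma}\le(1-a)^{-(|\gamma|-1)}p_{U\setminus\{i\}}$, and Equation 11 then bounds the sum. But $p_{\mathcal V}(\mathbf P)=0$, because the rows of $\mathbf P$ sum to one. So Equation 11 fails for some $i$.

By diffuseness and $(1-1/L)^{-(L-1)}\le e$, cycles of length at most $L$ contribute at most $e/(6L)<a/2$ to its left side. Longer cycles therefore contribute more than $a/2$, which proves Equation 10.

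### G.3 Detecting Interactions

Let $Q_k$ be the discrete Chebyshev polynomial of degree $k$ on $\{0,\dots,n\}$, normalized by $Q_k(0)=1$. We use its classical norm and its Rodrigues formula, the latter after summation by parts (Szegő, 1975, Section 2.8). With $\Delta$ the forward difference and $f$ any function, these read

$$\sum_{x=0}^nQ_k(x)^2=H_k(n):=\frac{(n+k+1)!\,(n-k)!}{(2k+1)\,(n!)^2},$$

$$\sum_{x=0}^nQ_k(x)f(x)=\frac{(-1)^k}{\binom nk}\sum_{x=0}^{n-k}\binom{x+k}k\binom{n-x}k\Delta^kf(x).$$

Note that $1\le H_k(m)\le(m+1)4^m/\binom{2m}{m+k}$ for $k\le m$.

For a function $F$ on subsets of $\mathcal V$, let $\bar F(x)$ be its average over the sets of size $n-x$. Define

$$\Psi_k(F)=\frac{\sum_xQ_k(x)\bar F(x)}{\sqrt{(n+1)H_k(n)}}.$$

The Cauchy–Schwarz inequality gives $|\Psi_k(F)|\le\max|F|$.

If $F$ is a product of $m$ distinct indicators $u_i$, then $\bar F(x)=\binom{n-x}m/\binom nm$. The numerator of $\Psi_k(F)$ vanishes for $m<k$. For $m\ge k$ it equals

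$$\frac{\binom mk}{\binom nk\binom nm}\sum_x\binom{x+k}k\binom{n-x}m=\frac{\binom mk\binom{n+k+1}{m+k+1}}{\binom nk\binom nm}=\frac{H_k(n)}{H_k(m)}.\tag{12}$$

Write $\Psi_k[\mathbf B]$ for the value of $\Psi_k$ on $U\mapsto\log p_U(\mathbf B)$. Since $\Psi_k$ annihilates polynomials of degree less than $k$, we have $\mathrm{err}_k(\mathbf B)\ge|\Psi_k[\mathbf B]|$.

In the trace expansion of $-\log p_U(\beta\mathbf P)$, every closed walk contributes a nonnegative multiple of the product of the indicators of its vertices. The rotations of a simple cycle $\gamma$ together have coefficient $\beta^{|\gamma|}w(\gamma)$. By Equation 12 there is no cancellation, so

$$|\Psi_k[\beta\mathbf P]|\ge\frac{\beta^mZ_m\sqrt{H_k(n)}}{\sqrt{n+1}\,H_k(m)}\qquad(1\le k\le m\le n).\tag{13}$$

*General diffuse networks.* Take $m$ from Equation 10 and $r=r_-(\beta)$. Then

$$(\beta/4)^m\binom{2m}{m+k}=r^k\binom{2m}{m+k}\frac{r^{m-k}}{(1+r)^{2m}}.$$

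The factor after $r^k$ is a binomial probability with $2m$ trials and success probability $1/(1+r)$. Choose $m+k$ to be a mode. The probability is then at least $1/(2m+1)$, and $k=m\sqrt{1-\beta}+O(1)$. Equation 13 gives

$$|\Psi_k[\beta\mathbf P]|\ge\frac{Z_mr^k}{(n+1)^{3/2}(2n+1)}.$$

*The ring.* Take $m=n$, $Z_n=1$ and $r=r_+(\beta)$. Equation 13 gives

$$(n+1)^2|\Psi_k[\beta\mathbf P]|^2\ge(\beta/2)^{2n}\binom{2n}{n+k}=r^{2k}\binom{2n}{n+k}\frac{r^{2(n-k)}}{(1+r^2)^{2n}}.$$

Choosing a mode again, we get $k=n\sqrt{1-\beta^2}+O(1)$, and the right side is at least $r^{2k}/(2n+1)$.

In both cases we have found deterministic degrees $k=k_n$ such that

$$k/\log n\to\infty,\qquad|\Psi_k[\beta\mathbf P]|\ge r^ke^{-o(k)},\tag{14}$$

where $r$ is the claimed lower bound on the speed limit.

### G.4 The Perturbation

Condition on $\mathbf R$, and put $T=(1-\beta)/(2n\eta_n)$, which tends to infinity. For complex $|s|\le T$ we have $\|\beta\mathbf P+s\mathbf R\|_\infty\le(1+\beta)/2$. The trace series therefore defines each $\log p_U(\beta\mathbf P+s\mathbf R)$ as a holomorphic function of $s$ with modulus $O(n)$. By Equation 14, the function

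$$\psi(s)=\Psi_k[\beta\mathbf P+s\mathbf R]\big/\Psi_k[\beta\mathbf P]$$

satisfies $\psi(0)=1$ and $|\psi|\le e^M$ on this disc, with $M=O(k)$ uniformly in $\mathbf R$.

By Jensen's formula, $\psi$ has at most $2M/\log T$ zeros $a$ in $|s|\le\sqrt T$. Divide $\psi$ by the corresponding factors $1-s/a$. For $T\ge4$ these have modulus at least one on $|s|=T$, so the quotient is still bounded by $e^M$. It equals one at the origin and has no zeros in $|s|\le\sqrt T$. By the Borel–Carathéodory inequality, its log-modulus is at least $-2M/(\sqrt T-1)$ on $[0,1]$.

Write $\log^-x=\max(0,-\log x)$. Each removed factor satisfies

$$\int_0^1\log^-|1-s/a|\,ds\le\int_0^1\log^-\big|1-s/|a|\big|\,ds\le4.$$

Hence

$$\int_0^1\log^-|\psi(s)|\,ds\le\frac{8M}{\log T}+\frac{2M}{\sqrt T-1}=o(k).$$

By Markov's inequality, $\mathrm{err}_k(\mathbf B_n)\ge r^ke^{-o(k)}$ with probability tending to one.

Next condition on $s$. With probability $1-e^{-n}$ we have $s\ge e^{-n}$, so Lemma 10 applies with $\eta=s\eta_n$. Thus $\Lambda(\mathbf B_n)=O(n^2)$ with probability tending to one.

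Suppose that both events occur and that $r^*(\mathbf B_n)\le r-\epsilon$, for a fixed $0<\epsilon<r$. Theorem 9 with $\rho=r-\epsilon/2$ then gives

$$r^ke^{-o(k)}\le O(n^4)\,(r-\epsilon/2)^k.$$

This is impossible for large $n$, because $k/\log n\to\infty$. Together with Appendix G.1, this proves all three parts. ∎
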